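# Doubly exponential worst-case cost of null controls for the Oseen system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Oseen system with no-slip conditions in a bounded domain of dimension two or three, controlled from an open subset that is not dense. For each large $M$, we construct a smooth, steady, divergence-free drift bounded by $M$, and an initial state of unit norm, such that every null control in time $T\le e^{cM}$ has norm at least $\exp(e^{cM})$. This disproves the bound $\exp(C(1+M^2))$ stated by Araruna, Fernández-Cara and Souza in their study of the Leray-$\alpha$ model, without affecting their local results. For smooth domains and fixed $T$, a known Carleman inequality gives an upper bound of the same doubly exponential form. The proof also produces an eigenfunction of an Oseen operator with bounded drift that decays doubly exponentially along a cylinder.

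## 1. Introduction. The main results

Throughout the paper, $N\in\{2,3\}$, $\Omega\subset\mathbb R^N$ is a bounded domain with $C^2$ boundary $\Gamma$, and $\omega\subset\Omega$ is open and nonempty. For $T>0$ we put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for $L^2$ products and norms. The space of divergence-free fields in $H^1_0(\Omega)^N$ is $\mathbf V$, and its closure in $L^2$ is $\mathbf H$.

Given a divergence-free drift $\mathbf h\in L^\infty(Q)^N$, the controlled Oseen system reads

$$
\begin{cases}
\mathbf y_t-\Delta\mathbf y+(\mathbf h\cdot\nabla)\mathbf y+\nabla p=\mathbf v1_\omega,\quad \nabla\cdot\mathbf y=0&\text{in }Q,\\
\mathbf y=\mathbf 0&\text{on }\Sigma,\\
\mathbf y(0)=\mathbf y_0&\text{in }\Omega.
\end{cases}\tag{1}
$$

Its null control cost is

$$
\mathcal C(\mathbf h,T)=\sup_{\mathbf y_0\in\mathbf H,\ \|\mathbf y_0\|\le1}\ \inf\{\|\mathbf v\|_{L^2(\omega\times(0,T))}:\ \mathbf y(T)=\mathbf 0\}.
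$$

The Leray-$\alpha$ model is (1) with $\mathbf h=(\mathbf{Id}+\alpha^2\mathbf A)^{-1}\mathbf y$, where $\mathbf A$ is the Stokes operator. Araruna, Fernández-Cara and Souza [1] proved that it is locally null controllable, uniformly in $\alpha$, by freezing the drift and finding a fixed point. Their linear ingredient (Theorem 7 in the arXiv version of [1]) asserts that (1) has null controls with

$$
\|\mathbf v\|_{L^\infty(0,T;L^2(\omega))}\le e^{C(1+\|\mathbf h\|_\infty^2)}\|\mathbf y_0\|,\qquad C=C(\Omega,\omega,T).\tag{2}
$$

This leads to the question studied here:

> *How fast can $\mathcal C(\mathbf h,T)$ grow with $\|\mathbf h\|_\infty$?*

For the heat equation with a bounded drift, the cost does obey a bound of the form (2); see Doubova *et al.* [2]. For the Stokes system with lower order terms, unique continuation is due to Fabre and Lebeau [4], and it was quantified by Lin, Uhlmann and Wang [11]. Global Carleman inequalities were proved by Fernández-Cara *et al.* [5] and by Imanuvilov, Puel and Yamamoto [8]. Because of the pressure, these inequalities absorb the drift only through their second large parameter, on which the weights depend doubly exponentially. They therefore do not yield (2).

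We show that the loss belongs to the equation.

**Theorem 1.** *Assume that $\Omega\setminus\overline\omega\ne\emptyset$. There are $c,M_0>0$, depending only on $\Omega$ and $\omega$, with the following property. For each $M\ge M_0$, there exist a time-independent divergence-free $\mathbf h\in C_c^\infty(\Omega\setminus\overline\omega)^N$ with $\|\mathbf h\|_\infty\le M$ and a state $\mathbf y_0\in\mathbf V$ with $\|\mathbf y_0\|=1$ such that, whenever $0<T\le e^{cM}$, every control for which the solution of (1) vanishes at time $T$ satisfies*

$$
\|\mathbf v\|_{L^2(\omega\times(0,T))}\ge\exp(e^{cM}).
$$

Thus (2) fails in every such geometry and for every $T$. It also fails if the square is replaced by any other power. The main theorems of [1] only involve drifts in a fixed bounded set, so the counterexample does not affect them.

The next result shows that Theorem 1 has the right order. Its upper bound is a short consequence of [8, 13], and we claim no novelty for it.

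**Theorem 2.** *Assume that $\Gamma$ is smooth and fix $T>0$. Then $\mathcal C(\mathbf h,T)\le\exp(e^{C(1+\|\mathbf h\|_\infty)})$ for all divergence-free $\mathbf h\in L^\infty(Q)^N$, where $C=C(\Omega,\omega,T)$. If also $\Omega\setminus\overline\omega\neq\emptyset$, then, for large $M$,*

$$
cM\le\log\log\sup_{\|\mathbf h\|_\infty\le M}\mathcal C(\mathbf h,T)\le CM .
$$

Behind Theorem 1 lies the following example.

**Theorem 3.** *On the cylinder $\mathbb R\times(\mathbb R/2\pi\mathbb Z)$, there exist a real bounded divergence-free field $w$, a number $\mu>0$ and a real weak solution $(\Phi,q)\in H^1_{loc}\times L^2_{loc}$ of*

$$
-\Delta\Phi+(w\cdot\nabla)\Phi+\nabla q=\mu\Phi,\qquad\nabla\cdot\Phi=0,
$$

*such that $\Phi\not\equiv0$ and, for some $c,C>0$ and all $t\ge0$,*

$$
\int_{|x_1|>t}|\Phi|^2\,dx\le C\exp(-e^{ct}).
$$

The idea of producing fast decay by passing from one Fourier mode to the next is due to Meshkov [12]; see Filonov and Krymskii [6] for cylinders. Duyckaerts, Zhang and Zuazua [3] used such solutions to bound from below the observability constants of parabolic systems with potentials, and our last step follows their strategy.

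Doubly exponential decay is known in two other settings. Krymskii, Logunov and Pagano [9] obtained it in space, for scalar elliptic equations with a variable principal part. Rowan [15] obtained it in time, for a passive scalar; see also Kukavica and Xu [10]. In Theorem 3 the principal part is constant and the effect comes from the pressure. We know of no earlier lower bound for (1) that exceeds the right-hand side of (2).

The mechanism is as follows. The product of $e^{-kx_1+ikx_2}$ with an affine function is biharmonic, so it is the stream function of a Stokes flow. Hence one can pass from frequency $k$ to $k+\delta$ over a distance $1/\delta$ with an error equivalent to a drift of size $\delta^2/k$. A bounded drift then allows $dk/dx_1\approx k$. Two difficulties have to be overcome:

- The drift must be real and divergence-free, so it cannot be defined by dividing the error by $\nabla\Phi$. We obtain it by solving a PDE, with the help of a Liouville-type result (Lemma 2).
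- The mechanism only works for $k^2\gg\mu$, while the energy identity forces frequencies of order $\sqrt\mu$ where $\Phi$ is largest. We start from an explicit mode trapped by a shear flow and raise its frequency slowly.

Section 2 collects explicit solutions and local solvability results. Section 3 contains the construction on a cylinder and the proof of Theorem 3. Theorems 1 and 2 are proved in Section 4, and Section 5 discusses consequences and open questions.

## 2. Preliminaries

### 2.1. A stress formulation

In the plane, we write $a^\perp=Ja=(-a_2,a_1)$, $a\times a'=a^\perp\cdot a'$ and $\langle X\rangle=1+|X|$. Products are extended bilinearly to $\mathbb C^2$, and $B_R$ is the disc of radius $R$ centered at $0$. For a vector field $Z$, the matrices $\nabla Z$ and $\nabla^\perp Z$ have rows $\nabla Z_i$ and $\nabla^\perp Z_i$. The divergence of a matrix is taken row by row.

For $U=(\psi,\Theta,Y,Z)$, with $\psi,\Theta$ scalar and $Y,Z$ vector-valued, set

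$$
S(U)=\nabla\nabla^\perp\psi-\nabla^\perp\psi\otimes\nabla^\perp\Theta+3\psi J+(\operatorname{div}Y)I-\nabla^\perp Z .
$$

If $\Phi=\nabla^\perp\psi$, $w=\nabla^\perp\Theta$ and $q=-\operatorname{div}Y$, then

$$
\operatorname{div}S(U)=\Delta\Phi-(w\cdot\nabla)\Phi+3\Phi-\nabla q.\tag{3}
$$

Our aim is to solve $S(U)=0$. For shear drifts $w=b(x_1)e_2$, this reduces to a scalar equation.

**Lemma 1.** *Let $\Theta=\Theta(x_1)$ and $b=\Theta'$. Let $\psi$ be a locally finite sum of terms $\operatorname{Re}(\Psi(x_1)e^{ikx_2})$ with $k>0$, and let $D=\partial_2^{-1}$ act termwise. Define*

$$
g=D(\Delta\psi+3\psi),\quad q=\partial_1g-b\,\partial_1\psi,\quad Y=(0,-Dq),\quad Z=(\partial_1\psi+Dq,\ \partial_2\psi-g).\tag{4}
$$

*Then $S(U)=-(D^2f)\,e_1\otimes e_2$, where*

$$
f=\Delta^2\psi+3\Delta\psi-\operatorname{div}(b\,\nabla\partial_2\psi).\tag{5}
$$

**Proof.** By (4), the entries

$$
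\begin{aligned}
S_{11}&=-\partial_1\partial_2\psi-q+\partial_2Z_1,\\
S_{21}&=\partial_1^2\psi+3\psi+\partial_2Z_2,\\
S_{22}&=\partial_1\partial_2\psi-b\partial_1\psi-q-\partial_1Z_2
\end{aligned}
$$

vanish. The remaining one is $S_{12}=-\Delta\psi-3\psi+b\partial_2\psi-D\partial_1q$, and $-\partial_2^2S_{12}=f$. $\square$

### 2.2. Some explicit solutions

For constant $b$, the equation $f=0$ has two families of solutions decaying at a rate $\kappa>0$. The *potential waves* $e^{-\kappa x_1+i\kappa x_2}$ are solutions for every $b$. The *viscous waves* $e^{-\beta x_1+ikx_2}$ are solutions when $\beta^2=k^2-3+ibk$. If $0<k^2<\kappa^2+3$, this holds for

$$
\beta(k,\kappa)=\kappa+i\sqrt{\kappa^2+3-k^2},\qquad b(k,\kappa)=\frac{2\kappa}{k}\sqrt{\kappa^2+3-k^2}.\tag{6}
$$

The choice $k=1$, $\kappa=1/2$ gives $\beta_*=(1+3i)/2$ and $b=3/2$. Put $b_*(x_1)=\frac32\operatorname{sgn}x_1$ and

$$
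\Psi(x_1)=(4+2i)e^{-\beta_*x_1}+(1-2i)e^{-x_1},\qquad\Psi(-x_1)=\overline{\Psi(x_1)}\qquad(x_1\ge0).
$$

At $x_1=0^+$ one finds

$$
\Psi=5,\qquad\Psi'=-5i,\qquad\Psi''=-10,\qquad\Psi'''-ib_*\Psi'=\tfrac{35}2i .
$$

These four functions are therefore continuous across $0$. Consequently the *trapped mode*

$$
\psi_*=20^{-1/2}\operatorname{Re}(\Psi(x_1)e^{ix_2})
$$

satisfies $f=0$ in $\mathcal D'(\mathbb R^2)$ with $b=b_*$, and the fields $Y,Z$ given by (4) are Lipschitz. Note that $\psi_*(-x)=\psi_*(x)$.

### 2.3. Local solvability of the linearized equation

A *model* is a quadruple $(P,b,\mu,\varrho)$ of one of the following types.

**(A)** $b\in\mathbb R$ and $\mu\ge0$ are constants, $\varrho=e^{-\kappa X_1}$ with $\kappa>0$, and

$$
P=\operatorname{Re}\sum_\nu p_\nu(X)e^{-\beta_\nu X_1+ik_\nu X_2}.
$$

Here the sum is finite and nonempty, the $p_\nu$ are nonzero polynomials, $\operatorname{Re}\beta_\nu=\kappa$, and the $k_\nu>0$ are distinct.

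**(B)** $(P,b)$ is a translate of $(C\psi_*,b_*)$ with $C\neq0$, $\mu=3$ and $\varrho=e^{-|X_1|/2}$.

To a model we associate the operator

$$
L(u,K,Y,Z)=\nabla\nabla^\perp u-b\,\nabla^\perp u\otimes e_2+\mu uJ+(\operatorname{div}Y)I-\nabla^\perp Z-\nabla^\perp P\otimes\nabla^\perp K\tag{7}
$$

and the Hilbert space $\mathcal E$ of real matrix fields $\sigma$ with $\langle X\rangle^4\varrho^{-1}\sigma\in L^2(\mathbb R^2)$.

**Lemma 2.** *For every model, $L(C_c^\infty)$ is dense in $\mathcal E$.*

**Proof.** Let $\tau$ be a real matrix field that annihilates $L(C_c^\infty)$, with $\langle X\rangle^{-4}\varrho\,\tau\in L^2$. We must show that $\tau=0$.

Varying $Z$ gives $\tau=\nabla V$ for some vector field $V$. Varying $Y$ shows that $\operatorname{div}V$ is constant, whence $\Delta V=\nabla^\perp\operatorname{curl}V$. Varying $u$ gives, wherever $b$ is constant,

$$
(\Delta+b\partial_2+\mu)\operatorname{curl}V=0.\tag{8}
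$$

In such a region, therefore,

$$
\mathcal Q(\partial)\tau=0,\qquad\mathcal Q(\zeta):=(\zeta\cdot\zeta)(\zeta\cdot\zeta+b\zeta_2+\mu).
$$

Finally, varying $K$ gives

$$
\sum_{i=1}^2\nabla(\nabla^\perp P)_i\times\nabla V_i=0.\tag{9}
$$

*An algebraic observation.* An exponential polynomial is a finite sum $\sum p_\zeta(X)e^{\zeta\cdot X}$ with polynomial coefficients. Order the exponents $\zeta\in\mathbb C^2$ lexicographically by $(\operatorname{Im}\zeta_2,\operatorname{Re}\zeta_1,\operatorname{Im}\zeta_1,\operatorname{Re}\zeta_2)$. This order is compatible with addition.

Suppose that, on a half-plane, $P$ and $\tau$ are exponential polynomials whose largest exponents $\zeta$ and $\zeta'$ are nonzero. In $\nabla\nabla^\perp P$, the top-degree part of the coefficient of $e^{\zeta\cdot X}$ is $p\,\zeta^\perp\otimes\zeta$, with $p$ a nonzero scalar polynomial. The field $\tau$ has curl-free rows and constant trace, so its corresponding part is $p'\,\zeta'^\perp\otimes\zeta'$ with $p'\neq0$. The top-degree part of the coefficient of $e^{(\zeta+\zeta')\cdot X}$ in (9) then gives

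$$
(\zeta\cdot\zeta')(\zeta\times\zeta')=0.\tag{10}
$$

*Type (A).* The distribution $e^{-\kappa X_1}\tau$ is tempered. Its Fourier transform is supported where $\mathcal Q(\kappa+i\xi_1,i\xi_2)=0$, that is, in

$$
\{\xi_1=0,\ |\xi|=\kappa\}\cup\{2\kappa\xi_1+b\xi_2=0,\ |\xi|^2=\kappa^2+\mu\}.
$$

This set is finite and contains no point with $\xi_2=0$. If $\tau\ne0$, it is thus an exponential polynomial. Since it is real, its largest exponent is $\zeta'=(\beta',ik')$ with $\operatorname{Re}\beta'=\kappa$ and $k'>0$. That of $P$ is $\zeta=(-\beta,ik)$ with $\operatorname{Re}\beta=\kappa$ and $k>0$. We have

$$
\zeta\cdot\zeta'=-(\beta\beta'+kk'),\qquad\zeta\times\zeta'=-i(\beta k'+\beta'k).
$$

Both numbers are nonzero, because $\beta$ and $\beta'$ lie in the open right half-plane. This contradicts (10).

*Type (B).* Undo the translation. By the symmetry $X\mapsto-X$, it suffices to prove that $\tau=0$ for $X_1>0$. There $b=3/2$ and $P=\sum_{\nu=1}^4C_\nu e^{\zeta^\nu\cdot X}$, with $C_\nu\ne0$ and exponents

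$$
(-\beta_*,i),\quad(-\overline{\beta_*},-i),\quad(-1,i),\quad(-1,-i).
$$

With $G_\nu=(\zeta^\nu)^\perp\cdot\tau(\zeta^\nu)^\perp$, equation (9) becomes

$$
\sum_\nu C_\nu e^{\zeta^\nu\cdot X}G_\nu=0.\tag{11}
$$

Each $G_\nu$ is annihilated by $\mathcal Q(\partial)$. Applying $\prod_{\nu'\ne\nu}\mathcal Q(\partial-\zeta^{\nu'})$ to (11), we see that $G_\nu$ is also annihilated by $\prod_{\nu'\ne\nu}\mathcal Q(\partial+\zeta^\nu-\zeta^{\nu'})$.

These two polynomials are coprime. Indeed, the irreducible factors of $\mathcal Q$ are $\zeta_1\pm i\zeta_2$ and $\zeta_1^2+(\zeta_2+\frac34)^2+\frac{39}{16}$. Hence $\mathcal Q$ and $\mathcal Q(\cdot+a)$ can share a factor only if $a\cdot a=0$. Up to sign and conjugation, the differences $\zeta^\nu-\zeta^{\nu'}$ are

$$
(-3i,2i),\quad(1-\beta_*,0),\quad(1-\beta_*,2i),\quad(0,2i),
$$

and none of them satisfies $a\cdot a=0$.

Taking resultants, $G_\nu$ is annihilated by a nonzero polynomial in $\partial_1$ and by a nonzero polynomial in $\partial_2$. It is therefore an exponential polynomial. The $\zeta^\nu$ are pairwise non-parallel, so the $G_\nu$ determine the symmetric part $\tau^s$ of $\tau$ linearly. Moreover,

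$$
\partial_k\tau_{ij}=\partial_k\tau^s_{ij}+\partial_j\tau^s_{ik}-\partial_i\tau^s_{jk}.
$$

Thus $\tau$ is an exponential polynomial for $X_1>0$. Its exponents are zeros of $\mathcal Q$ and form a set stable under conjugation. Their second components are purely imaginary, since $\tau$ grows at most polynomially along vertical strips.

Assume that $\tau\neq0$, and let $\zeta'=(\lambda,i\eta)$, $\eta\ge0$, be its largest exponent. That of $P$ is $(-\beta_*,i)$. If $\zeta'\ne0$, then (10) gives $\eta>0$ and either $\lambda=-\beta_*\eta$ or $\lambda=-\eta/\beta_*$. Accordingly,

$$
\zeta'\cdot\zeta'=\eta^2\left(-3+\tfrac32i\right)\qquad\text{or}\qquad\zeta'\cdot\zeta'=-\eta^2\,\tfrac{33+6i}{25}.
$$

Since $\mathcal Q(\zeta')=0$, we need $\zeta'\cdot\zeta'+\frac32i\eta+3=0$. In the first case the imaginary part is positive. In the second it vanishes only for $\eta=25/4$, where the real part is negative. Hence $\zeta'=0$.

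All the exponents now have second component $0$, and so first component $0$ or $\pm i\sqrt3$. The last two would occur together, and $(i\sqrt3,0)$ is larger than $0$. Therefore $\tau$ is a polynomial. Then (11) forces every $G_\nu$ to vanish, so $\tau^s=0$ and $\tau$ is a constant multiple of $J$. By (8), with $\mu=3$, the constant is zero. $\square$

**Lemma 3.** *Given a model and $\theta>0$, there exist $R$ and a bounded linear operator*

$$
\mathcal T:L^2(B_1)^{2\times2}\to H^2\times W^{1,\infty}\times(H^1)^2\times(H^1)^2,
$$

*with values supported in $B_R$, such that $\|L\mathcal T\sigma-\sigma\|_{\mathcal E}\le\theta\|\sigma\|$. Here $\sigma$ is extended by zero.*

**Proof.** Solve the Dirichlet Stokes problem $\operatorname{div}(\nabla\Phi-qI)=\operatorname{div}\sigma$ in $B_2$. Since $B_2$ is simply connected, we can write

$$
\Phi=\nabla^\perp u,\qquad q=-\operatorname{div}Y,\qquad\nabla\Phi-qI-\sigma=\nabla^\perp Z,
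$$

where $u\in H^2(B_2)$ and $Y,Z\in H^1(B_2)^2$ depend linearly and continuously on $\sigma$.

Take $\chi\in C_c^\infty(B_2)$ equal to $1$ on $B_1$, and set $\mathcal T_0\sigma=\chi\cdot(u,0,Y,Z)$. Then $L\mathcal T_0\sigma-\sigma$ only involves $u,\nabla u,Y,Z$, with bounded coefficients. By Rellich's theorem, $L\mathcal T_0-\mathrm{Id}$ is compact with values in $\mathcal E$.

By Lemma 2, this operator lies within distance $\theta$ of a finite-rank operator $\sigma\mapsto\sum_j(\sigma,\sigma_j)LU_j$ with $U_j\in C_c^\infty$. We take $\mathcal T\sigma=\mathcal T_0\sigma-\sum_j(\sigma,\sigma_j)U_j$. $\square$

### 2.4. A Carleman inequality

The following result comes from [8]; see [13] for the form in which only the velocity is observed. It is used only for the upper bound in Theorem 2.

**Proposition 1.** *Let $\Gamma$ be smooth. There exist a nonnegative $\eta\in C^2(\overline\Omega)$, a number $\eta_1>\max\eta$, an integer $k\ge4$, a smooth $l>0$ on $(0,T)$ equal to $t$ near $0$ and to $T-t$ near $T$, and constants $s_0,\lambda_0,C_0>0$, with the following property. For $s\ge s_0$ and $\lambda\ge\lambda_0$, put*

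$$
\xi=e^{\lambda\eta}l^{-k},\qquad\rho=\exp\big(s(e^{\lambda\eta}-e^{\lambda\eta_1})l^{-k}\big).
$$

*If $\mathbf G\in L^2(Q)^N$ and $\boldsymbol\varphi\in L^2(0,T;\mathbf V)\cap C^0([0,T];\mathbf H)$ solves $-\boldsymbol\varphi_t-\Delta\boldsymbol\varphi+\nabla q=\mathbf G$, then*

$$
\iint_Q\rho^2\big(\lambda^2|\nabla\boldsymbol\varphi|^2+s^2\lambda^4\xi^2|\boldsymbol\varphi|^2\big)\le C_0\iint_Q\rho^2|\mathbf G|^2+C_0s^3\lambda^4\iint_{\omega\times(0,T)}\rho^2\xi^3|\boldsymbol\varphi|^2 .
$$

## 3. The periodic case: Theorem 3

In this section, $n\ge4$ is a power of $2$. Until $n$ is fixed in Proposition 4, constants are independent of $n$ unless they carry it as a subscript.

### 3.1. An approximate solution

We will construct $U_n=(\psi_n,\Theta_n,Y_n,Z_n)$, a local length $\ell_n(x_1)\in(0,1]$ and a local amplitude $W_n(x)>0$. The function $\Theta_n$ will depend only on $x_1$, and we put $b_n=\Theta_n'$. For a point $x$, with $\ell=\ell_n(x_1)$, the rescaled data are

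$$
\begin{aligned}
P_{n,x}(X)&=\frac{\psi_n(x+\ell X)}{\ell\,W_n(x)},&\qquad b_{n,x}(X)&=\ell\,b_n(x_1+\ell X_1),\\
W_{n,x}(X)&=\frac{W_n(x+\ell X)}{W_n(x)},&\mu_{n,x}&=3\ell^2 .
\end{aligned}
$$

**Proposition 2.** *These functions can be chosen $2\pi n$-periodic in $x_2$, with $\psi_n,\Theta_n,\ell_n,W_n$ even under $x\mapsto-x$, and with $\Theta_n$ bounded and Lipschitz, so that:*

**a)** *$\ell_n$ is Lipschitz with constant $C/n$, and $|x_1|\ell_n\le C_n$. For $|x_1|\le1$, one has $\psi_n=\psi_*$, $\ell_n=1$ and $W_n\le1$.*

**b)** *$|S(U_n)|\le CW_n/n$.*

**c)** *$|\psi_n|/\ell_n+|\nabla\psi_n|+|Y_n|+|Z_n|\le CW_n\le C_n\exp(-c_ne^{2|x_1|/n})$.*

**d)** *Every sequence of pairs $(n,x)$ with $n\to\infty$ and $x_1\ge0$ has a subsequence along which, for some model $(P,b,\mu,\varrho)$,*

$$
P_{n,x}\to P\ \text{ in }C^1_{loc},\qquad b_{n,x}\to b\ \text{ in }L^4_{loc},\qquad\mu_{n,x}\to\mu .
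$$

*Moreover, there is a constant $C'$, depending only on the subsequence, such that on each disc one eventually has*

$$
(C'\langle X\rangle)^{-1}\varrho\le W_{n,x}\le C'\langle X\rangle\varrho .
$$

**Proof.** We drop the index $n$. We define $\psi$, $b$, $W$ and a continuous rate $\kappa(x_1)\ge1/2$ for $x_1\ge0$, and extend them by symmetry, $b$ being odd. We set $\ell=\min(1,1/\kappa)$ and $\Theta=\int_0^{x_1}b$, and we define $Y,Z$ by (4). In Steps 1 and 2,

$$
E(x_1)=\exp\Big(-\int_0^{x_1}\kappa\Big),\qquad W=\kappa E .
$$

To change a parameter *slowly* means to interpolate between two values over an interval of length $n$, using a dilate of a fixed smooth monotone profile that is constant near its endpoints.

*Step 1: the trapped mode.* On $[0,2n]$, take $\kappa=1/2$ and $b=3/2$. Let $\psi=\psi_*$ on $[0,n]$. On $[n,2n]$, slowly bring the coefficient of $e^{-x_1}$ in $\Psi$ to zero.

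*Step 2: reaching frequency $n$.* We continue with functions of the form

$$
\psi=E\operatorname{Re}\big(Ae^{-i\vartheta(x_1)+ikx_2}+(1-A)e^{i\kappa x_2}\big),\qquad\vartheta'=\operatorname{Im}\beta(k,\kappa),
$$

starting from $A=1$, $k=1$, $\kappa=1/2$. Three slow operations are used.

- (I) With $A=1$ and $k$ fixed, increase $\kappa$, keeping $b=b(k,\kappa)$.
- (II) With $k$, $\kappa$ and $b=b(k,\kappa)$ fixed, move $A$ from $1$ to $0$, or from $0$ to $1$.
- (III) With $A=0$ and $\kappa$ fixed, change $b$. The value of $k$ may then be reset.

First apply (I) until $\kappa=4$, so that $k=\kappa/4$. As long as $\kappa<n$, repeat the following cycle. Use (II) to reach $A=0$. Use (III) to reach $b=b(\kappa/2,\kappa)$, and set $k=\kappa/2$. Use (II) to return to $A=1$. Use (I) to double $\kappa$, so that again $k=\kappa/4$.

Once $\kappa=n$, use (II) and (III) to reach $A=0$ and $b=0$. Add one more interval of length $n$ on which nothing changes, and call its right endpoint $t_n$.

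Throughout, $\kappa/4\le k\le2\kappa$ and $\kappa^2+3-k^2\ge\frac34\kappa^2$. By (6), $|\beta|+|b|\le C\kappa$. The derivatives of $\kappa,\beta,b$ of orders one to three are $O(\kappa/n)$, and the derivatives of $A$ are $O(1/n)$.

The expression (5) vanishes when the parameters are frozen. Each of its remaining terms contains a derivative of a parameter, so each Fourier mode of $f$ is $O(\kappa^3E/n)$. Lemma 1 gives b). The first inequality in c) follows from (4). The same estimates hold in Step 1.

*Step 3: the fast cascade.* From now on, $b=0$. For integers $j\ge n$, put

$$
k_j=\frac{j^2}n,\qquad\delta_j=\frac jn,\qquad t_j=t_n+n\log\frac jn .
$$

Then

$$
2\delta_j\le k_{j+1}-k_j\le3\delta_j,\qquad\frac1{2\delta_j}\le t_{j+1}-t_j\le\frac1{\delta_j},\qquad\delta_j^2=\frac{k_j}n,\qquad\frac{\delta_j}{k_j}=\frac1j.\tag{12}
$$

For $x_1\ge t_n$, let $\kappa=ne^{2(x_1-t_n)/n}$, so that $\kappa(t_j)=k_j$. Define recursively

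$$
E_j(x_1)=E(t_j)e^{-k_j(x_1-t_j)}\quad(x_1\in\mathbb R),\qquad E=E_j\ \text{ on }[t_j,t_{j+1}].
$$

Let $A_j^0$ be the continuous function that equals $1$ at $t_j$, vanishes at the other nodes $t_i$, is affine between nodes and is constant for $x_1\le t_n$. Smooth its corners inside the intervals $\mathcal N_i=\{|x_1-t_i|\le\varepsilon/\delta_i\}$, where $\varepsilon$ is a small absolute constant. This gives functions $A_j$ with

$$
|A_j^{(r)}|\le C\delta_j^r\quad(r\le4),\qquad A_j=A_j^0(t_i)+O(\varepsilon)\ \text{ on }\mathcal N_i .
$$

Let $\mathcal I_n=[t_n-1,t_{n+1})$, and $\mathcal I_j=[t_j,t_{j+1})$ for $j>n$. Define

$$
F=\sum_{j\ge n}A_jE_je^{ik_jx_2},\qquad\psi=\operatorname{Re}F,\qquad W=\kappa\Big(|F|+\frac Ej\Big)\ \text{ for }x_1\in\mathcal I_j .
$$

Near $x_1=t_n-1$, this $\psi$ coincides with that of Step 2, and the two formulas for $W$ differ by the factor $1+1/n$.

Within distance $1/\delta_j$ of $\mathcal I_j$, write $F=aE_je^{ik_jx_2}$. Only a bounded number of terms contribute, and their ratios $E_i/E_j$ are bounded by (12). Hence

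$$
|\nabla^ra|\le C\delta_j^r\qquad(r\le2).\tag{13}
$$

We also have

$$
|a|+\delta_j^{-1}|\nabla a|\ge\tfrac12\qquad\text{for }x_1\in\mathcal I_j.\tag{14}
$$

Indeed, for small $\varepsilon$ we have $|a|\ge1/2$ on the intervals $\mathcal N_i$ and to the left of $t_n$. At the other points,

$$
a=A_j+A_{j+1}\frac{E_{j+1}}{E_j}e^{i(k_{j+1}-k_j)x_2},
$$

with $A_j,A_{j+1}\ge0$, $A_j+A_{j+1}=1$ and $E_{j+1}\ge E_j$. There, (12) gives $|a|+\delta_j^{-1}|\partial_2a|\ge1$.

Next,

$$
\begin{aligned}
\Delta(A_jE_je^{ik_jx_2})&=(A_j''-2k_jA_j')E_je^{ik_jx_2},\\
\Delta^2(A_jE_je^{ik_jx_2})&=(A_j''''-4k_jA_j'''+4k_j^2A_j'')E_je^{ik_jx_2}.
\end{aligned}
$$

The second expression vanishes outside the $\mathcal N_i$, and $|F|\ge E/2$ inside them. By Lemma 1, (12) and $\kappa\ge n$, we get on $\mathcal I_j$

$$
|S(U_n)|\le C\delta_j^2|F|+C\frac Ej\le\frac Cn\,W .
$$

Similarly,

$$
|\nabla\psi|\le C(k_j|F|+\delta_jE)\le CW,\qquad|g|+|Dq|\le C\delta_jE\le CW .
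$$

This proves b) and the first inequality in c). The second follows from $W\le C\kappa E$ and $E'/E\le-\kappa/2$. Part a) follows from $|\kappa'|\le C\kappa/n$ and the exponential growth of $\kappa$. The function $\Theta$ is bounded because $b$ has compact support.

*Step 4: the limits.* After passing to a subsequence, we are in one of three cases.

If $x_1$ stays bounded, the limit is a model of type (B).

Suppose that $x_1\to\infty$ and $x_1<t_n-1$. The term $e^{-x_1}$ of Step 1 is then negligible. The quantities $A$, $\ell\beta$, $\ell\kappa$ and $\ell b$ are bounded, and they vary by $O(1/n)$ on bounded sets of the variable $X$. The limit consists of one or two waves with the same decay rate and with amplitudes proportional to $A$ and $1-A$. When both are present, the ratio of their frequencies is $1/4$ or $1/2$. This is a model of type (A), and $W_{n,x}\to\varrho$ locally uniformly.

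Finally, suppose that $x_1\in\mathcal I_j$. Then $j\to\infty$ and $\ell k_j\to1$. Put $a_0=|a(x)|+1/j$. By (13) and (14), $a_0$ is comparable to $|a(x)|+\ell|\nabla a(x)|$. The second derivatives of $X\mapsto a(x+\ell X)$ are $O(j^{-2})=o(a_0)$. Along a subsequence, $a(x+\ell X)/a_0$ thus converges in $C^1_{loc}$ to a nonzero affine function. We obtain a model of type (A), with $b=\mu=0$ and $\varrho=e^{-X_1}$.

In this last case, $|a(x+\ell X)-a(x)|\le C|X|/j$. The ratio of $|a(x+\ell X)|+1/j$ to $a_0$ therefore lies between $(C\langle X\rangle)^{-1}$ and $C\langle X\rangle$. This gives the bounds for $W_{n,x}$. $\square$

### 3.2. A right inverse

For a multiple $m$ of $n$, let $\Pi_m=\mathbb R\times(\mathbb R/2\pi m\mathbb Z)$. On $\Pi_m$ we use the Banach space norms

$$
\|\sigma\|_*=\sup_{x}\Big(\ell_n(x_1)^{-2}\int_{B(x,\ell_n(x_1))}\frac{|\sigma|^2}{W_n^2}\Big)^{1/2}
$$

and

$$
\|(u,K,Y,Z)\|_{**}=\|(u/\ell_n,\nabla u,\nabla^2u,Y,\nabla Y,Z,\nabla Z)\|_*+\|K\|_{W^{1,\infty}} .
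$$

Let $L_n$ be the operator (7) with $(P,b,\mu)=(\psi_n,b_n,3)$. For $U'=(u,K,Y,Z)$, we have

$$
S(U_n+U')=S(U_n)+L_nU'-\nabla^\perp u\otimes\nabla^\perp K.\tag{15}
$$

**Proposition 3.** *For large $n$, the operator $L_n$ has a linear right inverse $\mathcal G$ with $\|\mathcal G\sigma\|_{**}\le C\|\sigma\|_*$, where $C$ is independent of $n$ and $m$.*

**Proof.** Let $L_{n,x}$ be the operator (7) built from the rescaled data, and fix $\theta>0$.

*Local operators.* We claim that there is $R\geq 2$ such that, for all $n\ge R$ and all $x$, some linear operator $\mathcal T_{n,x}:\sigma\mapsto(u,K,Y,Z)$ on $L^2(B_1)^{2\times2}$ has values supported in $B_R$ and satisfies

$$
\begin{aligned}
\|\langle X\rangle^3W_{n,x}^{-1}(L_{n,x}\mathcal T_{n,x}\sigma-\sigma)\|&\le\theta\,\|W_{n,x}^{-1}\sigma\|,\\
\|W_{n,x}^{-1}(u,\nabla u,\nabla^2u,Y,\nabla Y,Z,\nabla Z)\|+\|K\|_{W^{1,\infty}}&\le R\,\|W_{n,x}^{-1}\sigma\| .
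\end{aligned}\tag{16}
$$

By symmetry, it is enough to consider $x_1\ge0$. If the claim fails, choose a counterexample $(n,x)$ for each integer $R$, and extract a subsequence as in Proposition 2 d). Let $\mathcal T$ be given by Lemma 3 for the limit model, with a tolerance $\theta'$.

The values of $\mathcal T$ are supported in a fixed disc. On that disc, $L_{n,x}\mathcal T\to L\mathcal T$ in the norm of operators from $L^2$ to $L^2$; for the term containing $b_{n,x}$, we use $H^1\subset L^4$. Eventually, $W_{n,x}^{-1}\le C'\langle X\rangle\varrho^{-1}$ on the disc and $W_{n,x}\le2C'\varrho$ on $B_1$.

Since $C'$ does not depend on the disc, we can take $\theta'$ small in terms of $\theta$, $C'$ and $\varrho$. Then $\mathcal T$ satisfies (16) far enough along the subsequence. This contradiction proves the claim.

*Patching.* Choose a maximal family of points $x^i\in\Pi_m$ such that the discs $B(x^i,\ell_i/4)$ are disjoint, where $\ell_i=\ell_n(x^i_1)$. By Proposition 2 a), the discs $B(x^i,\ell_i)$ cover $\Pi_m$ for large $n$. Partition $\Pi_m$ into Borel sets $D_i\subset B(x^i,\ell_i)$.

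Given $\sigma$, put $W_i=W_n(x^i)$ and

$$
\sigma_i(X)=W_i^{-1}(\sigma1_{D_i})(x^i+\ell_iX),\qquad(u_i,K_i,Y_i,Z_i)=\mathcal T_{n,x^i}\sigma_i .
$$

Then $\|W_{n,x^i}^{-1}\sigma_i\|\le\|\sigma\|_*$. Define

$$
\mathcal G_0\sigma(x)=\sum_i\big(W_i\ell_i^2u_i,\ \ell_iK_i,\ W_i\ell_iY_i,\ W_i\ell_iZ_i\big)\Big(\frac{x-x^i}{\ell_i}\Big).
$$

The operator $L_n$ maps the $i$-th term to $W_i\,(L_{n,x^i}\mathcal T_{n,x^i}\sigma_i)((x-x^i)/\ell_i)$.

Fix $x$ and put $\ell=\ell_n(x_1)$. If $n$ is large in terms of $R$, every $i$ for which $B(x^i,R\ell_i)$ meets $B(x,\ell)$ satisfies $\ell/2\le\ell_i\le2\ell$. At most $C(1+t)^2$ of these indices satisfy $|x^i-x|\le t\ell$. Hence the sum of $\langle(x^i-x)/\ell\rangle^{-3}$ over them is bounded by an absolute constant. From (16) and $\ell_n\le1$, we obtain

$$
\|L_n\mathcal G_0\sigma-\sigma\|_*\le C_1\theta\|\sigma\|_*,\qquad\|\mathcal G_0\sigma\|_{**}\le CR^3\|\sigma\|_*,
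$$

where $C_1$ is absolute. Take $\theta=1/(2C_1)$ and $\mathcal G=\mathcal G_0(L_n\mathcal G_0)^{-1}$. $\square$

### 3.3. Exact solutions

To prepare for Section 4, we allow small additional terms. A family $(\mathcal R_m)$ is *admissible* if

$$
\mathcal R_m(U)=\frac1m\,\mathcal A_m(x)\big[\psi/\ell_n,\nabla\psi,Y,Z\big]+\frac1m\,\mathcal B_m(x)\big[(\psi,\nabla\psi),(\Theta,\nabla\Theta)\big].
$$

Here $\mathcal A_m(x)$ is linear and $\mathcal B_m(x)$ is bilinear. Both are matrix-valued, measurable in $x\in\Pi_m$, and bounded uniformly in $x$ and $m$.

**Proposition 4.** *One can fix $n$ so that, for every admissible family and every sufficiently large multiple $m$ of $n$, the equation $S(U)+\mathcal R_m(U)=0$ has a solution on $\Pi_m$ with $\psi\in H^2_{loc}$, $Y,Z\in H^1_{loc}$ and*

$$
\|\Theta\|_{W^{1,\infty}}\le C,\qquad\|\psi\|_{L^2(B_1)}\le C,\qquad\|\nabla\psi\|_{L^2(B_1)}\ge c,\tag{17}
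$$

$$
\int_{|x_1|>t}\big(|\psi|^2+|\nabla\psi|^2+|Y|^2+|Z|^2\big)\le Cm\exp(-e^{ct})\qquad(t\ge0).\tag{18}
$$

*The constants $c,C>0$ do not depend on $m$.*

**Proof.** We look for $U=U_n+\mathcal G\sigma$. Let $u$ and $K$ be the first two components of $\mathcal G\sigma$. By (15), the equation is

$$
\sigma=-S(U_n)+\nabla^\perp u\otimes\nabla^\perp K-\mathcal R_m(U_n+\mathcal G\sigma).
$$

We have $\|S(U_n)\|_*\le C_2/n$, and we work in the ball $\|\sigma\|_*\le3C_2/n$. By Proposition 3, the quadratic term has norm $O(n^{-2})$ and Lipschitz constant $O(n^{-1})$ on this ball.

Fix $n$ so large that these two quantities are at most $C_2/n$ and $1/4$, and that $\|\nabla u\|_{L^2(B_1)}\le\frac12\|\nabla\psi_*\|_{L^2(B_1)}$ on the ball. By Proposition 2 c) and $\Theta_n\in W^{1,\infty}$, the last term has norm and Lipschitz constant $O(1/m)$. For large $m$, the contraction principle gives a solution, and (17) holds.

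The norms $\|\cdot\|_*$ of $\psi,\nabla\psi,Y,Z$ are bounded independently of $m$. Summing over the discs $B(x^i,\ell_i)$ and using the decay of $W_n$, we obtain (18). $\square$

**Proof of Theorem 3.** Apply Proposition 4 with $\mathcal R_m=0$ and one fixed $m$. By (3), $\Phi=\nabla^\perp\psi$ and $w=\nabla^\perp\Theta$ solve the eigenvalue problem on $\Pi_m$, with eigenvalue $3$. A dilation brings the period to $2\pi$ and gives the result with $\mu=3m^2$. $\square$

## 4. The case of a bounded domain: Theorems 1 and 2

We now wrap the cylinder onto an annulus if $N=2$, and onto a toroidal shell if $N=3$. After a translation, $\Omega\setminus\overline\omega$ contains a ball $\mathcal O$ centered at the origin, of radius $8r_0$.

**Proposition 5.** *Let $m$ be a large multiple of $n$ and put $\Lambda=3m^2/r_0^2$. There exist a divergence-free $\mathbf w\in C_c^\infty(\mathcal O)^N$, a field $\boldsymbol\Phi\in\mathbf V$, a function $q\in L^2$ and a matrix field $\sigma\in L^2$, all compactly supported in $\mathcal O$, such that*

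$$
\Delta\boldsymbol\Phi-(\mathbf w\cdot\nabla)\boldsymbol\Phi+\Lambda\boldsymbol\Phi-\nabla q=\operatorname{div}\sigma,\tag{19}
$$

$$
\|\mathbf w\|_\infty\le C_3m,\qquad\|\boldsymbol\Phi\|=1,\qquad\|\sigma\|\le\exp(-e^{c_3m}).
$$

*The constants $c_3,C_3>0$ do not depend on $m$.*

**Proof.** *Reduction to two variables.* If $N=2$, let $r=(r_1,r_2)$ be the Cartesian coordinates, and put $\gamma=0$. If $N=3$, let $r_1$ be the distance to the third axis and $r_2$ the third coordinate, and put $\gamma=1/r_1$. In the latter case, vectors and matrices in the $r$-plane are identified with axisymmetric fields whose azimuthal entries vanish. In both cases $\partial_1\gamma=-\gamma^2$.

Set $\nabla_\gamma^\perp\tilde\psi=\nabla^\perp\tilde\psi+\gamma\tilde\psi e_2$. This field is divergence-free in $\mathbb R^N$. For functions $(\tilde\psi,\tilde\Theta,\tilde Y,\tilde Z)$ of $r$, define

$$
\boldsymbol\Phi=\nabla^\perp_\gamma\tilde\psi,\qquad\mathbf w=\nabla^\perp_\gamma\tilde\Theta,\qquad q=\gamma\Phi_1-\operatorname{div}_r\tilde Y,
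$$

$$
\sigma=\nabla_r\boldsymbol\Phi-\boldsymbol\Phi\otimes\mathbf w+\Lambda\tilde\psi J-qI-\nabla_\gamma^\perp\tilde Z-\gamma\,e_1\otimes\tilde Y.\tag{20}
$$

The $N$-dimensional divergence of $\sigma$ has components $\sum_j\partial_j\sigma_{ij}+\gamma\sigma_{i1}$. The six terms of (20) contribute, respectively,

$$
(\Delta_r+\gamma\partial_1)\boldsymbol\Phi,\quad-(\mathbf w\cdot\nabla)\boldsymbol\Phi,\quad\Lambda\boldsymbol\Phi,\quad-\nabla q-\gamma qe_1,\quad0,\quad-\gamma(\operatorname{div}_r\tilde Y)e_1 .
$$

The $N$-dimensional vector Laplacian is $(\Delta_r+\gamma\partial_1)\boldsymbol\Phi-\gamma^2\Phi_1e_1$. Hence (19) holds identically.

*Change of variables.* For $x\in\Pi_m$ with $|x_1|<m$, set

$$
r_1+ir_2=4r_0+r_0e^{(x_1+ix_2)/m}.
$$

This parametrizes an annulus on which $r_1>r_0$ and $|r|<7r_0$. Let $d=(r_0/m)e^{x_1/m}$, and let $O$ be the rotation of angle $x_2/m$. Then $\nabla_r=d^{-1}O\nabla_x$. We put

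$$
\tilde\psi=d^2\psi,\qquad\tilde\Theta=\Theta,\qquad\tilde Y=d\,OY,\qquad\tilde Z=d\,OZ .
$$

With $\mathbf e=\gamma d\,O^Te_2$, this gives

$$
\boldsymbol\Phi=d\,O\Big(\nabla^\perp\psi+\big(\tfrac2me_2+\mathbf e\big)\psi\Big),\qquad\mathbf w=d^{-1}O\big(\nabla^\perp\Theta+\Theta\,\mathbf e\big).\tag{21}
$$

The quantities $\mathbf e$, $\nabla_x\mathbf e$, $\nabla_xO$ and $d^{-1}\nabla_xd$ are bounded by $C/m$. Moreover, $\Lambda\tilde\psi=3e^{2x_1/m}\psi$, and Proposition 2 a) gives

$$
|e^{2x_1/m}-1|\,\ell_n\le C|x_1|\ell_n/m\le C/m .
$$

Substituting in (20), we find

$$
O^T\sigma O=S(U)+\mathcal R_m(U)\qquad\text{for }|x_1|<m,
$$

where $\mathcal R_m$, extended by zero, is admissible. Let $U$ be the solution given by Proposition 4. For this $U$, we have $\sigma=0$ on the annulus.

*Truncation.* Take $\chi\in C_c^\infty(-\frac34,\frac34)$ equal to $1$ on $[-\frac12,\frac12]$, and $\chi_1\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac34,\frac34]$. Multiply $\psi,Y,Z$ by $\chi(x_1/m)$, and $\Theta$ by $\chi_1(x_1/m)$. All the fields now extend by zero, and (19) holds in $\mathbb R^N$.

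For fixed $\Theta$, the expression (20) is linear in $(\psi,Y,Z)$. The new $\sigma$ is therefore supported in $m/2\le|x_1|\le3m/4$, where it is bounded by $C(|\psi|+|\nabla\psi|+|Y|+|Z|)$ in terms of the untruncated functions. From (17), (18) and (21), we get

$$
\|\sigma\|^2\le Cm\exp(-e^{cm/2}),\qquad\|\mathbf w\|_\infty\le Cm,\qquad\|\boldsymbol\Phi\|\ge cm^{-2}.
$$

Divide $\boldsymbol\Phi$, $q$ and $\sigma$ by $\|\boldsymbol\Phi\|$. Finally, replace $\mathbf w$ by a mollification $\mathbf w'$, and $\sigma$ by $\sigma+\boldsymbol\Phi\otimes(\mathbf w-\mathbf w')$. This preserves (19), the divergence-free condition and the bound on the drift. By dominated convergence, the added term can be made arbitrarily small in $L^2$. $\square$

**Proof of Theorem 1.** Let $m$ be the largest multiple of $n$ with $C_3m\le M$. Take $\mathbf h=-\mathbf w$ and $\mathbf y_0=\boldsymbol\Phi$, and let $\mathbf y$ solve (1). Since $\boldsymbol\Phi$ vanishes on $\omega$, (19) gives

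$$
\frac d{dt}(\mathbf y,\boldsymbol\Phi)=-(\nabla\mathbf y,\nabla\boldsymbol\Phi)-((\mathbf w\cdot\nabla)\boldsymbol\Phi,\mathbf y)=-\Lambda(\mathbf y,\boldsymbol\Phi)-(\sigma,\nabla\mathbf y).
$$

If $\mathbf y(T)=\mathbf 0$, then, using $\Lambda\ge1$,

$$
1=\int_0^Te^{\Lambda t}(\sigma,\nabla\mathbf y)\,dt\le e^{\Lambda T}\,\|\sigma\|\,\|\nabla\mathbf y\|_{L^2(\mathcal O\times(0,T))}.\tag{22}
$$

The drift does not appear in the energy identity. Hence $\|\nabla\mathbf y\|_{L^2(Q)}\le1+C\|\mathbf v\|$, with $C$ depending only on $\Omega$. It follows that

$$
1+C\|\mathbf v\|\ge\exp\big(e^{c_3m}-3m^2T/r_0^2\big).
$$

For large $M$ we have $m\ge M/(2C_3)$. The theorem follows with $c=c_3/(4C_3)$. $\square$

**Proof of Theorem 2.** Let $\boldsymbol\varphi$ solve the adjoint system

$$
-\boldsymbol\varphi_t-\Delta\boldsymbol\varphi-(\mathbf h\cdot\nabla)\boldsymbol\varphi+\nabla q=\mathbf 0,\qquad\nabla\cdot\boldsymbol\varphi=0,\qquad\boldsymbol\varphi|_\Sigma=\mathbf 0,
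$$

with $\boldsymbol\varphi(T)\in\mathbf H$. Apply Proposition 1 with $\mathbf G=(\mathbf h\cdot\nabla)\boldsymbol\varphi$, $s=s_0$ and $\lambda=\lambda_0+\sqrt{C_0}\,\|\mathbf h\|_\infty$. The source term is absorbed by the gradient term, and

$$
\iint_Q\rho^2\xi^2|\boldsymbol\varphi|^2\le C\iint_{\omega\times(0,T)}\rho^2\xi^3|\boldsymbol\varphi|^2 .
$$

We have $\rho^2\xi^3\le e^{C\lambda}$ in $Q$, and $\rho^2\xi^2\ge\exp(-e^{C\lambda})$ for $T/4<t<3T/4$. Since $\|\boldsymbol\varphi(0)\|\le\|\boldsymbol\varphi(t)\|$ for all $t$, we obtain

$$
\|\boldsymbol\varphi(0)\|\le\exp\big(e^{C(1+\|\mathbf h\|_\infty)}\big)\,\|\boldsymbol\varphi\|_{L^2(\omega\times(0,T))}.
$$

By duality, this is the stated upper bound for $\mathcal C(\mathbf h,T)$. The lower bound is Theorem 1. $\square$

## 5. Additional comments and questions

### 5.1. Filtered drifts

The filter in the Leray-$\alpha$ model does not restore (2) uniformly in $\alpha$. If $\mathbf h$ is the drift of Theorem 1, then

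$$
\mathbf h=(\mathbf{Id}+\alpha^2\mathbf A)^{-1}\tilde{\mathbf y}_\alpha,\qquad\tilde{\mathbf y}_\alpha=\mathbf h-\alpha^2\Delta\mathbf h\in\mathbf V,
$$

and $\|\tilde{\mathbf y}_\alpha\|_\infty\le2M$ for small $\alpha$. Consider a bound for the cost of the frozen linear problems in [1] that is independent of $\alpha$ and depends only on the supremum norm of the frozen velocity. If $\Omega\setminus\overline\omega\neq\emptyset$, any such bound must be at least doubly exponential.

This is a statement about prescribed drifts. In nonlinear problems the control can modify the drift, as in the recent work of Huang, Liu and Zhuo [7] on the global controllability of the Navier–Stokes equations.

### 5.2. Boundary controls

The proof of (22) only uses the equations in $\mathcal O\times(0,T)$. Take $\mathbf h$, $\mathbf y_0$ and $T$ as in Theorem 1. Every finite-energy solution that goes from $\mathbf y_0$ to rest, with no force acting in $\mathcal O$, then satisfies

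$$
\|\nabla\mathbf y\|_{L^2(\mathcal O\times(0,T))}\ge\exp(e^{cM}).
$$

This applies even when the velocity is controlled on the whole of $\Gamma$.

### 5.3. Large control times

For smooth $\Gamma$, the range $T\le e^{cM}$ in Theorem 1 is optimal up to the value of $c$. Let $\lambda_1$ be the first eigenvalue of $\mathbf A$. If we wait until time $T-1$ and then apply Theorem 2 on an interval of length one, we get

$$
\mathcal C(\mathbf h,T)\le e^{-\lambda_1(T-1)}\exp\big(e^{C(1+M)}\big)\qquad\text{for }\|\mathbf h\|_\infty\le M .
$$

For large $M$, this is smaller than $1$ as soon as $T\ge e^{2CM}$.

### 5.4. Other questions

Our drifts are smooth, but we only bound their supremum norm. It would be interesting to find the optimal cost in terms of a Hölder norm of $\mathbf h$, or of the norms of $D(\mathbf A^\sigma)$ used in [1].

We have not treated the full linearization of the Navier–Stokes equations, which contains the additional term $(\mathbf y\cdot\nabla)\mathbf h$. Nor do we know the optimal joint dependence of the cost on $M$ and $T$ as $T\to0^+$.
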